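# Universal consistency of kernel random forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest averages the predictions of its trees, whereas the associated kernel estimate (KeRF) pools their leaves. Averaging preserves consistency, so centred forests are consistent for every distribution. We ask whether pooling preserves it too. For centred trees in dimension $d\ge2$, with a depth fixed in advance, we prove that KeRF is universally consistent if and only if the number of trees stays bounded. With a depth chosen from the data, the infinite centred KeRF can be made universally consistent if and only if $d\le2$. The planar case rests on a maximal inequality for dyadic rectangles that holds for every measure. For $d\ge3$, we construct a noiseless classification problem on which no depth works. At all the usual depths KeRF misclassifies 99% of the points, while the forest made of the same trees is consistent.

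*Index Terms:* Random forests, kernel methods, universal consistency, number of trees, maximal inequality.

*2020 Mathematics Subject Classification:* 62G08, 62G20, 42B25.

## 1 Introduction

Random forests (Breiman, 2001) predict at a point $x$ by computing the mean response in the leaf of $x$ in each tree, and then averaging over the trees. One may instead put the contents of all these leaves together and take a single mean. This gives a kernel estimate, whose kernel is the frequency with which two points share a leaf. The idea goes back to Breiman (2000) and Geurts et al. (2006). It was developed under the name KeRF by Scornet (2016a), who showed that the two estimates are close when the leaves hold comparable numbers of points. Since a forest improves as trees are added (Scornet, 2016b), he suggested that KeRF should improve as well.

The best understood model is the centred forest (Biau, 2012; Klusowski, 2021). Scornet (2016a) obtained a rate of consistency for its KeRF, which Iakovidis and Arcozzi (2024) improved. Arnould et al. (2023) showed that, for $d>5$, it remains consistent at depth $\lfloor\log_2n\rfloor$, where the forest does not. These results assume a uniform design and a Lipschitz regression function. Clemens-Sewall and O'Reilly (2026) bound the risk of finite KeRF for general designs and Hölder regression functions.

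Centred forests need no such assumptions. They are universally consistent in the sense of Stone (1977), because each tree is and averaging preserves consistency (Biau et al., 2008; Biau, 2012). Classical kernel estimates are universally consistent too (Devroye and Wagner, 1980). To our knowledge, it has not been asked whether KeRF shares this property of the two families that it connects.

We answer this question for centred trees. For the infinite KeRF, the answer is as follows.

| Universally consistent? | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Depth fixed in advance | yes | no | no |
| Depth chosen from the data | yes | yes | no |

The failures are caused by the number of trees: with any fixed number of them, KeRF is universally consistent in every dimension.

The problem is tied to the differentiation of measures, as it is for nearest neighbours in infinite dimension (Cérou and Guyader, 2006). The maximal function over rectangles is unbounded for general measures (Fefferman, 1981), and bounded two-parameter martingales may diverge (Dubins and Pitman, 1980). Our counterexamples start from Fefferman's configuration of incomparable rectangles through one point. The additional work is to make the KeRF weights select the bad rectangles, and, for $d\ge3$, to do so at every large depth. Our positive result shows that the latter is impossible in the plane.

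Section 2 defines the estimates. Section 3 deals with the number of trees, and Section 4 with the choice of the depth. All proofs are gathered in Section 5.

## 2 Notations and first definitions

### 2.1 Notations

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R$, where $|Y|\le L$ for some unknown constant $L$. We write $\mu$ for the law of $X$, $m(x)=\mathbb E[Y\mid X=x]$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. Estimates $m_n$ are *consistent* if $\mathbb E\|m_n-m\|^2\to0$. They are *universally consistent* if this holds for every such distribution.

Each number in $(0,1]$ is identified with its binary expansion containing infinitely many ones, and $0=0.00\ldots$ A *shape* is a vector $s\in\mathbb N^d$, and its *level* is $|s|=s_1+\dots+s_d$. Shapes are ordered coordinatewise. The dyadic box $R_s(x)$ consists of the points whose $j$-th coordinate has the same first $s_j$ digits as $x_j$, for every $j$. The boxes of shape $s$ generate a $\sigma$-field $\mathcal F_s$, and we write

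$$\mathbb E_sg(x)=\frac1{\mu(R_s(x))}\int_{R_s(x)}g\,d\mu$$

for the corresponding conditional expectation. Throughout, $0/0=0$.

### 2.2 Centred KeRF

A centred tree of depth $k$ halves every cell $k$ times. At each node, the direction is drawn uniformly and independently of everything else. The leaf containing a given $x$ is therefore $R_S(x)$, where

$$\mathbb P(S=s)=p_s=\frac{k!}{s_1!\cdots s_d!}\,d^{-k},\qquad |s|=k.$$

Given $M$ independent trees, let $K_{M,k}(x,z)$ be the proportion of them in which $x$ and $z$ share a leaf. For $M=\infty$, set $K_{\infty,k}(x,z)=\sum_{|s|=k}p_s\mathbf 1_{z\in R_s(x)}$. The centred KeRF of Scornet (2016a) is

$$\widetilde m_{M,n,k}(x)=\frac{\sum_{i=1}^nY_iK_{M,k}(x,X_i)}{\sum_{i=1}^nK_{M,k}(x,X_i)},\qquad 1\le M\le\infty.$$

For $M=1$ this is the estimate of a single tree.

For a measure $\rho$, put $K_k\rho(x)=\sum_{|s|=k}p_s\,\rho(R_s(x))$. The population version of KeRF is

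$$\overline m_k(x)=\sum_{|s|=k}w_s(x)\,\mathbb E_sm(x),\qquad w_s(x)=\frac{p_s\,\mu(R_s(x))}{K_k\mu(x)}.\tag{1}$$

Indeed, if $k$ is fixed and $M_n\to\infty$, the law of large numbers and dominated convergence give

$$\mathbb E\|\widetilde m_{M_n,n,k}-\overline m_k\|^2\to0.\tag{2}$$

The population version of the forest has $p_s$ in place of $w_s(x)$. Thus pooling favours, at each point separately, the shapes whose boxes are heavy.

## 3 Relation between KeRF and its trees

We first consider the usual deterministic depths.

**(H1)** *The depths satisfy $k_n\to\infty$ and $n/2^{k_n}\to\infty$.*

By Jensen's inequality, the risk of a forest is at most that of one tree. The first statement below is classical, and the second is the substitute for Jensen's inequality.

**Proposition 1.**

*(i) Under (H1), the tree $\widetilde m_{1,n,k_n}$ is universally consistent.*

*(ii) For every finite $M$,*

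$$\mathbb E\|\widetilde m_{M,n,k}-m\|^2\le M\,\mathbb E\|\widetilde m_{1,n,k}-m\|^2 .$$

*If $d\ge2$, no factor smaller than $M$ is valid for all $n$, $k$ and all distributions.*

For designs with a density, the factor $M$ has no effect on consistency.

**Proposition 2.** *Under (H1), if $X$ has a density, then $\widetilde m_{M_n,n,k_n}$ is consistent for every sequence $1\le M_n\le\infty$.*

For general designs, any unbounded growth of the number of trees destroys consistency.

**Theorem 3.1.** *Under (H1), the estimate $\widetilde m_{M_n,n,k_n}$ is universally consistent if and only if $d=1$ or $\limsup M_n<\infty$.*

*More precisely, let $d\ge2$, $k_n\to\infty$, $\limsup M_n=\infty$ and $\varepsilon\in(0,1)$. There is a distribution with $Y=m(X)\in\{0,1\}$ such that*

$$\limsup_{n\to\infty}\ \mathbb E\|\widetilde m_{M_n,n,k_n}-m\|^2\ge1-\varepsilon .$$

To see the mechanism, take $N$ boxes of very different shapes with a common corner. Spread mass $1/N$ with label 0 over each box, and put an atom of mass $\eta$ with label 1 at the corner, where $1/N\ll\eta\ll1$. In one tree, the leaf of the atom covers at most one box, so little harm is done. Among many trees, however, each box is covered together with the atom by some leaves. Pooling gives these leaves almost all the weight, because the other trees cut the box into light pieces.

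If $k_n\not\to\infty$, the estimates are constant on the cells of a fixed grid along a subsequence. Hence, for $d\ge2$, no deterministic depth at all makes the infinite KeRF universally consistent.

## 4 Choosing the depth from the data

The distribution in Theorem 3.1 is built to defeat a sparse sequence of depths. One may hope that validation would find other depths that work.

**Dimension two.** Let $n'=\lfloor n/2\rfloor$. Compute $\widetilde m_{M_n,n',k}$ on the first $n'$ observations for each $0\le k\le\log_2n$. Let $\widehat m_n$ be one of these estimates with the smallest squared error on the remaining observations.

**Theorem 4.1.** *If $d=2$, then $\widehat m_n$ is universally consistent for every sequence $1\le M_n\le\infty$.*

We prove that, for each distribution, the depths at which the bias exceeds a given threshold satisfy $\sum1/(k\log k)<\infty$. The full series diverges, so good depths exist. The main tool is Lemma 1. It shows that the maximal operator over dyadic rectangles of area $2^{-k}$ loses only a logarithm on average over $k$, whatever the measure.

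**Dimension three and above.** Here a single distribution defeats all depths.

**Theorem 4.2.** *Let $d\ge3$, $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. There exist a compact set $F$, a distribution with $Y=\mathbf 1_{X\notin F}$ and $\mu(F)=1-\varepsilon$, and constants $k_0$ and $\delta>0$ with the following property. If $n^\gamma\le M_n\le\infty$, then, with probability tending to one,*

*(i) $\widetilde m_{M_n,n,k}(x)\ge1-\varepsilon$ for all $x\in F$ and all $k_0\le k\le2\log_2n$;*

*(ii) $\displaystyle\inf_{k\ge0}\|\widetilde m_{M_n,n,k}-m\|^2\ge\delta$.*

Since $m=0$ on $F$, statement (i) with $\varepsilon=0.01$ says that thresholding KeRF at $1/2$ misclassifies 99% of the points under (H1). The forest made of the same trees is consistent by Proposition 1. Statement (ii) rules out every method of choosing the depth, including an oracle that knows the distribution.

In the construction, the shape favoured by (1) grows in one coordinate at a time. While that coordinate absorbs the additional splits, two others hold the configuration described after Theorem 3.1. The coordinates then exchange roles. This is why three are needed.

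Both counterexamples have a discontinuous regression function and a design without a density. The latter is unavoidable by Proposition 2. We leave open the case of a tuned depth when $d\ge3$ and $M_n$ is unbounded but grows more slowly than every power of $n$. We also do not treat the uniform KeRF.

## 5 Proofs

When $Y\in\{0,1\}$, we write $\widetilde m_{M,n,k}=V/(U+V)$, where

$$U(x)=\frac1n\sum_{i:\,Y_i=0}K_{M,k}(x,X_i),\qquad V(x)=\frac1n\sum_{i:\,Y_i=1}K_{M,k}(x,X_i).$$

**Proof of Proposition 1.** Consider a leaf $A$ with $\mu(A)>0$, containing $N$ observations. The mean squared difference between the prediction in $A$ and the $\mu$-average of $m$ over $A$ is at most $2L^2\,\mathbb E[1/(N+1)]\le2L^2/(n\mu(A))$. Summing over the leaves,

$$\mathbb E\|\widetilde m_{1,n,k}-m\|^2\le b_k+\frac{2L^22^k}{n},\qquad b_k=\sum_{|s|=k}p_s\|\mathbb E_sm-m\|^2.\tag{3}$$

For each $\ell$, we have $b_k\le\|\mathbb E_{(\ell,\dots,\ell)}m-m\|^2+L^2\,\mathbb P(\min_jS_j<\ell)$. Martingale convergence gives $b_k\to0$, and (i) follows.

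At each point, KeRF is a convex combination of the $M$ tree predictions. Its squared error is therefore at most the sum of theirs, which is the inequality in (ii).

For sharpness, take two points $x,z$ whose first coordinates share their first $k$ digits and whose other coordinates differ in the first digit. They share a leaf with probability $\pi=d^{-k}$. Give $x$ mass $a$ and label 0, and give $z$ mass $1-a$ and label 1. As $n\to\infty$, the risk of a tree tends to $\pi a(1-a)$. The limiting risk of KeRF is at least

$$a\,\bigl(1-(1-\pi)^M\bigr)\Bigl(\frac{1-a}{1-a+Ma}\Bigr)^2 .$$

The ratio of this bound to $\pi a(1-a)$ tends to $M$ as $a\to0$ and $k\to\infty$. ∎

**Proof of Proposition 2.** Let $f$ be the density and $k=k_n$. Put $\widehat g(x)=2^kn^{-1}\sum_iY_iK_{M,k}(x,X_i)$, and define $\widehat f$ in the same way with $Y_i$ replaced by 1. For $M=1$, the Cauchy–Schwarz inequality over the $2^k$ leaves gives

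$$\mathbb E\int|\widehat g-mf|\,dx\le\sum_{|s|=k}p_s\int\Bigl|2^k\!\int_{R_s(x)}mf\,dz-m(x)f(x)\Bigr|dx+L\sqrt{2^k/n}.$$

The sum tends to zero, as one sees by approximating $mf$ in $L^1(dx)$ by a dyadic step function. By convexity, the same bound holds for every $M\le\infty$. Likewise $\mathbb E\int|\widehat f-f|\,dx\to0$. Since $f(X)>0$ almost surely, $\widehat g(X)/\widehat f(X)\to m(X)$ in probability. This ratio is the KeRF estimate, and it is bounded by $L$. ∎

**Proof of Theorem 3.1.** If $d=1$, all trees coincide. The positive statements thus follow from Proposition 1. For the negative one, let $d\ge2$ and restrict $n$ to a subsequence along which $M_n\to\infty$.

Given $k$, put $\sigma=\lfloor\sqrt k\rfloor$ and, for $l\ge1$,

$$c^l=(\lfloor k/d\rfloor+\sigma)(1,\dots,1)+(d+1)\,l\sigma\,(1,-1,0,\dots,0),\qquad t_l(s)=\max_j\,(s_j-c_j^l)_+ .$$

If $|s|=k$ and $s\le c^l$, then $s_j\ge c_j^l-d\sigma$ for every $j$. Consequently, at level $k$,

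$$t_l(s)=0\quad\Longrightarrow\quad t_{l'}(s)\ge\sigma\ \text{ for all }l'\ne l.\tag{4}$$

We choose $n_1<n_2<\cdots$ recursively, and set $\ell_0=0$ and $\ell_i=k_{n_i}$. At stage $i$ we use the vectors $c^l$, $1\le l\le8^i$, associated with $k=\ell_i$. We take $n_i$ large enough that all their entries lie strictly between $\ell_{i-1}$ and $\ell_i$. Further lower bounds on $n_i$ appear below.

Let $\mu_0$ be the law of the following point. Independently for each $i$, draw $I_i$ uniformly in $\{1,\dots,8^i\}$. In coordinate $j$, the digits at positions in $(\ell_{i-1},c_j^{I_i}]$ are ones, and those in $(c_j^{I_i},\ell_i]$ are independent fair bits. Let $\nu_i$ be the law of the point obtained by changing all digits after position $\ell_{i-1}$ to ones. Set

$$\mu=(1-\varepsilon)\mu_0+\varepsilon\sum_{i\ge1}2^{-i}\nu_i ,$$

and let $Y=1$ if all coordinates of $X$ are dyadic rationals, and $Y=0$ otherwise. The label is 1 under each $\nu_i$. It is 0 under $\mu_0$, which has no atoms.

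Fix $i$, write $n=n_i$ and $k=\ell_i$, and take a test point $X\sim\mu_0$. Condition on $I_i=l$ and on the dyadic cube $Q$ of side $2^{-\ell_{i-1}}$ containing $X$. Put $\rho=\mu_0(Q)>0$. The finitely many possible values of $(l,Q,\rho)$ do not depend on $n_i,n_{i+1},\dots$ Let

$$G=\{s:\ |s|=k,\ \ell_{i-1}\le s_j\le c_j^l\text{ for all }j\},\qquad\pi=\mathbb P(S\in G).$$

By the central limit theorem, $\pi$ has a positive limit as $n_i\to\infty$. This limit is the Gaussian measure of a nondegenerate simplex in the hyperplane of vectors with zero sum.

For $s\in G$, (4) gives $\mu_0(R_s(X))\le\rho8^{-i}+2^{-\sigma}$, since a point with $I_i\ne l$ must match $X$ on $\sigma$ of its own fair bits. If $t_l(s)\ge1$, averaging over the fair bits of $X$ gives $\mathbb E\,\mu_0(R_s(X))\le2^{-t_l(s)}$. Moreover $\mathbb P(t_l(S)=t)\le d\max_a\mathbb P(S_1=a)$ for $t\ge1$. Therefore

$$\mathbb E\,U(X)\le\rho\pi8^{-i}+2^{-\sigma}+d\max_a\mathbb P(S_1=a)+\mathbb P(\min_jS_j<\ell_{i-1})\le2\rho\pi8^{-i}$$

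if $n_i$ is large enough. By Markov's inequality, $U(X)\le2\rho\pi4^{-i}$ with probability at least $1-2^{-i}$.

The upper corner of $Q$ has label 1 and mass at least $\varepsilon2^{-i}\rho$, and it belongs to $R_s(X)$ for all $s\in G$. Apply Chebyshev's inequality to its frequency in the sample, and to the proportion of trees in which the leaf of $X$ has its shape in $G$. This gives $V(X)\ge\varepsilon2^{-i}\rho\pi/4$, except with probability at most

$$\frac{4\cdot2^i}{n\varepsilon\rho}+\frac4{M_n\pi},$$

which is below $2^{-i}$ for $n_i$ large enough. None of these requirements depends on later stages, so the recursion is well defined.

With probability at least $1-2^{1-i}$, we thus have $U(X)/V(X)\le2^{3-i}/\varepsilon$. Along $(n_i)$, the estimate tends to 1 in probability at a test point drawn from $\mu_0$, where $m=0$. This component has mass $1-\varepsilon$. ∎

Theorem 4.1 is a consequence of the following property of the bias.

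**Theorem 5.1.** *Let $d=2$. For every distribution and every $\varepsilon>0$,*

$$\sum_{k\ge2:\ \|\overline m_k-m\|>\varepsilon}\frac1{k\log k}<\infty .$$

*In particular, $\liminf_k\|\overline m_k-m\|=0$.*

**Proof of Theorem 5.1.** Call a shape of level $k$ *balanced* if both its entries are at least $k/16$. Let $\beta_k(x)$ be the total weight in (1) of the unbalanced shapes. We first show that it is negligible.

Let $s^\circ=(\lfloor k/2\rfloor,\lceil k/2\rceil)$, so that $p_{s^\circ}\ge1/(k+1)$. If $s_1<k/16$, then $R_s(x)\subset R_{(0,s_2^\circ)}(x)$. The total weight of these shapes is thus at most

$$(k+1)\,\mathbb P(S_1<k/16)\,\frac{\mu(R_{(0,s_2^\circ)}(x))}{\mu(R_{s^\circ}(x))}.$$

The last ratio has $\mu$-integral at most $2^{s_1^\circ}$, because each box of shape $(0,s_2^\circ)$ contains $2^{s_1^\circ}$ boxes of shape $s^\circ$. The shapes with $s_2<k/16$ are treated in the same way. By Hoeffding's inequality,

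$$\|\beta_k\|^2\le\int\beta_k\,d\mu\le2(k+1)\,2^{(k+1)/2}e^{-49k/128}\to0,$$

since $49/128>(\log2)/2$.

Now put $f_\ell=\mathbb E_{(2^\ell,2^\ell)}m$ and $g_\ell=f_\ell-f_{\ell-5}$ for $\ell\ge5$. The martingale $(f_\ell)$ converges to $m$ in $L^2(\mu)$. Its increments are orthogonal, so $\sum_\ell\|g_\ell\|^2\le5\|m\|^2$.

Let $2^{\ell-1}\le k<2^\ell$ with $\ell\ge5$. The entries of a balanced shape $s$ of level $k$ lie between $2^{\ell-5}$ and $2^\ell$, so $\mathbb E_sm-f_{\ell-5}=\mathbb E_sg_\ell$. By (1),

$$\|\overline m_k-m\|\le\|f_{\ell-5}-m\|+2L\|\beta_k\|+a_k,\qquad a_k=\Bigl\|\max_{|s|=k}\mathbb E_s|g_\ell|\Bigr\|.$$

The first two terms tend to zero. For the third, Lemma 1 below gives

$$\sum_{k\ge16}\frac{a_k^2}{k\log k}\le\sum_{\ell\ge5}\frac{16(\ell+1)2^\ell}{2^{\ell-1}(\ell-1)\log2}\,\|g_\ell\|^2<\infty .$$

For large $k$, the inequality $\|\overline m_k-m\|>\varepsilon$ forces $a_k>\varepsilon/2$. The theorem follows. ∎

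**Proof of Theorem 4.1.** The squared errors on the validation sample lie in $[0,4L^2]$. Hoeffding's inequality, applied conditionally on the trees and the first $n'$ observations, and a union bound over $k$ give

$$\mathbb E\|\widehat m_n-m\|^2\le\min_{0\le k\le\log_2n}\mathbb E\|\widetilde m_{M_n,n',k}-m\|^2+O\bigl(L^2\sqrt{\log n/n}\bigr).$$

Every subsequence has a further subsequence on which $M_n$ either equals a finite constant $M$ or tends to infinity. In the first case, Proposition 1 and (3) bound the upper limit of the risk by $\inf_kMb_k=0$. In the second, (2) and Theorem 5.1 bound it by $\inf_k\|\overline m_k-m\|^2=0$. ∎

Theorem 4.2 is also deduced from a statement about measures.

**Theorem 5.2.** *Let $d\ge3$ and $\gamma\in(0,1]$. There exist a compact Lebesgue-null set $F$ and probability measures $\mu_0,\nu$ with $\mu_0(F)=1$ and $\nu(F)=0$, such that*

$$\lim_{k\to\infty}\ \inf_{x\in F}\frac{K_k\nu(x)}{K_k\mu_0(x)}=\infty,$$

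*and $\inf_{x\in F}K_k\mu_0(x)\ge2^{-\gamma k/8}$ for all large $k$.*

**Proof of Theorem 5.2.** Coordinates are indexed modulo $d$, so that $s_{l+d}=s_l$ for a shape $s$. The constants $C$ depend only on $d$ and $\gamma$.

*Step 1: digit patterns.* Put

$$h=\gamma/10,\qquad q=2^{h/(d+1)},\qquad J_i=i^3,\qquad\lambda_i=\Lambda q^i,$$

where $\Lambda=\Lambda(d,\gamma)$ is so large that $\lambda_i-\lambda_{i-1}>2+2J_iJ_{i+1}$ for all $i\ge1$. A sequence $t=(t_i)_{i\ge1}$ of even integers is *admissible* if $\lambda_{i-1}<t_i\le\lambda_i$. Set $t_i=0$ for $i\le0$. *Block $i$* consists of the digit positions $(t_{i-d},t_i]$ of coordinate $i$. The blocks partition the positions of all coordinates.

For a position $b$ of coordinate $j$ lying in block $i$, let $\varphi_j(b)=\log_2(\lambda_i/b)$ if $i>d$, and $\varphi_j(b)=0$ if $i\le d$. Admissibility gives $0\le\varphi_j\le h$. Let $\Phi_j(a)=\sum_{b\le a}\varphi_j(b)$. Define $P_t$ as the law of the point with the following digits.

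- The first position of each block $i>d$ is a *marker* and carries a zero.
- An even position $a$ of coordinate $j$ is *free* if $\lfloor\Phi_j(a)\rfloor>\lfloor\Phi_j(a-2)\rfloor$. Free positions carry independent fair bits.
- All other positions carry a one.

The markers are exactly the odd positions carrying a zero. In each coordinate, the markers up to position $a$ determine the free positions up to $a$.

Say that a shape $s$ *reads* the first $s_j$ positions of each coordinate $j$, and let $H(s)$ be the number of free positions that it reads. Since $2h<1$, there are $\lfloor\Phi_j(a)\rfloor$ free positions up to any even position $a$. Hence

$$\sum_{j=1}^d\Phi_j(s_j)-2d\le H(s)\le\sum_{j=1}^d\Phi_j(s_j)\le h|s|.\tag{5}$$

*Step 2: the measures.* Let $\omega_1,\omega_2,\dots$ be independent, with $\omega_i$ uniform on $\{0,\dots,J_i-1\}$. Define

$$T_i=2\bigl(\lfloor\lambda_i/2\rfloor-J_{i+1}(\omega_i+1)+\omega_{i+1}\bigr).\tag{6}$$

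The sequence $T$ is admissible, and $T_i<2\lfloor\lambda_i/2\rfloor$. Let $\mu_0=\mathbb E P_T$. Let $F$ be the set of all points obtained from some $\omega$ and some values of the free bits. It is a continuous image of a product of finite sets, hence compact. It is Lebesgue-null, because the markers have density zero among the odd positions.

For $i>d$, let $T^{(i)}$ be the admissible sequence obtained by replacing $T_l$ with $2\lfloor\lambda_l/2\rfloor$ for all $l>i-d$. Put

$$\nu_i=\mathbb E P_{T^{(i)}},\qquad\nu=\kappa\sum_{i>d}i^{-2}\nu_i,$$

where $\kappa$ normalizes $\nu$. The positions of the markers show that $\nu(F)=0$.

From now on, fix $x\in F$, and let $\omega$, $T$, $H$ and the blocks be those of $x$. Let $\omega',T'$ be the parameters of a random point drawn from $\mu_0$. This point lies in $R_s(x)$ exactly when it has the same markers and the same free bits as $x$ among the positions read by $s$. Thus

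$$\mu_0(R_s(x))=2^{-H(s)}\,\mathbb P(\mathcal C_s),\qquad\mathcal C_s=\bigl\{\min(T'_l,s_l)=\min(T_l,s_l)\text{ for all }l\ge1\bigr\}.\tag{7}$$

Write $\Pi_l=1/(J_1\cdots J_l)$. Let $|s|=k$, and let $v=O(\log k)$ be the first index with $\lambda_v\ge k$. The event $\mathcal C_s$ holds if $\omega'$ and $\omega$ agree up to index $v+1$. By (5) and (7), $K_k\mu_0(x)\ge\Pi_{v+1}2^{-hk}$. Since $\Pi_{v+1}=2^{-o(k)}$, this proves the last assertion of the theorem.

*Step 3: the dominant shape.* List all positions block by block, in increasing order within each block. The first $k$ positions of the list are those read by some shape $s^*$. Let $i$ be the index of the block containing the $k$-th position, and put $u=i-d+1$. Then

$$T_{u-1}<s_i^*\le T_i,\qquad s_l^*=T_l\quad\text{for }u\le l\le i-1.\tag{8}$$

As $k\le d\lambda_i$, the index $i$ tends to infinity with $k$, uniformly in $x$.

For $|s|=k$, let $W(s)=p_s2^{-H(s)}$ and $r=r(s)=\sum_{j=1}^d(s_j^*-s_j)_+$. We claim that

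$$W(s)\le Cq^{-r}\,W(s^*).\tag{9}$$

Indeed, $2^{-\Phi_j(a)}/a!=\prod_{b\le a}2^{-\varphi_j(b)}/b$. A position in block $l>d$ contributes exactly $1/\lambda_l$ to this product, and the first $d$ blocks contain a bounded number of positions. By (5), $W(s)$ is therefore within a factor $C$ of

$$k!\,d^{-k}\prod_{\text{positions read by }s}\frac1{\lambda_{\text{block of the position}}}.$$

To pass from $s^*$ to $s$, one removes $r$ positions from blocks of index at most $i$ and adds $r$ positions from blocks of index at least $i$. Block $i$ lies in a single coordinate, so it cannot both lose and gain positions. Each exchange thus multiplies the product by at most $1/q$. This proves (9).

*Step 4: the probability of $\mathcal C_s$.* We show that, for large $k$ and all $|s|=k$,

$$\mathbb P(\mathcal C_s)\le Cq^{r/2}\,\Pi_{u+1}.\tag{10}$$

Let $r_0=T_{u-1}-T_{u-2}$. Since $T_l=\lambda_l+O(l^6)$, we have $r_0\ge q^i/C$ for large $i$, whereas $\log(1/\Pi_{u+1})=O(i\log i)$. So (10) is trivial when $r\ge r_0$. Assume now that $r<r_0$.

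Put $\Delta_l=\omega'_l-\omega_l$. By (6), $T'_l-T_l=2(\Delta_{l+1}-J_{l+1}\Delta_l)$, where $|\Delta_{l+1}|<J_{l+1}$. Two implications hold on $\mathcal C_s$.

(a) If $s_l>T_l$, then $T'_l=T_l$, and hence $\Delta_l=\Delta_{l+1}=0$.

(b) If $l+1\le i-1$ and $\Delta_l=0$, then $|\Delta_{l+1}|\le r$.

To check (b), note that for every $l'\le i-1$ we have $s_{l'}\ge s^*_{l'}-r\ge T_{l'}-r$, so that $T'_{l'}\ge T_{l'}-r$ on $\mathcal C_s$. Taking $l'=l$ gives $\Delta_{l+1}\ge-r/2$. Taking $l'=l+1$ gives $\Delta_{l+1}<1+r/2$, and $\Delta_{l+1}$ is an integer.

By (8) and $r<r_0$, all entries of $s$ exceed $T_{u-2}$. Hence $\Delta_1=\dots=\Delta_{u-1}=0$ by (a). There are two cases.

- Suppose that $s_i\ge s_i^*$. Then $s_{u-1}=s_i>T_{u-1}$, so $\Delta_u=0$ by (a). Since $d\ge3$, we have $u+1\le i-1$, and (b) gives $|\Delta_{u+1}|\le r$. Thus $\mathbb P(\mathcal C_s)\le(2r+1)\Pi_{u+1}$.
- Suppose that $s_i<s_i^*$. As $|s|=|s^*|$, some $l$ with $u\le l\le i-1$ has $s_l>T_l$. Then $\Delta_{l+1}=0$ by (a), and $|\Delta_u|\le r$ by (b). Thus $\mathbb P(\mathcal C_s)\le(2r+1)\Pi_u/J_{l+1}\le(2r+1)\Pi_{u+1}$.

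This proves (10).

*Step 5: conclusion.* At most $(2r+1)^d$ shapes of level $k$ have a given value of $r$. By (7), (9) and (10),

$$K_k\mu_0(x)\le C\,W(s^*)\,\Pi_{u+1}\sum_{r\ge0}(2r+1)^dq^{-r/2}\le C\,W(s^*)\,\Pi_{u+1}.$$

Now draw a point from $\nu_i$, with parameter $\omega'$. With probability $\Pi_u$, the sequences $\omega'$ and $\omega$ agree up to index $u$. In that case the $l$-th term of its admissible sequence equals $T_l$ for $l\le u-1$, and exceeds $T_l\ge s_l^*$ for $l\ge u$. The point then has the same markers as $x$ among the positions read by $s^*$. It follows that

$$K_k\nu_i(x)\ge p_{s^*}\,\nu_i(R_{s^*}(x))\ge W(s^*)\,\Pi_u .$$

Finally,

$$\frac{K_k\nu(x)}{K_k\mu_0(x)}\ge\frac{\kappa J_{u+1}}{Ci^2}=\frac{\kappa\,(i-d+2)^3}{Ci^2},$$

which tends to infinity with $k$, uniformly on $F$. ∎

**Proof of Theorem 4.2.** Take $F,\mu_0,\nu$ from Theorem 5.2, and let

$$\mu=(1-\varepsilon)\mu_0+\frac\varepsilon2\,\nu+\frac\varepsilon2\,\mathrm{Leb},\qquad Y=\mathbf 1_{X\notin F}.$$

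Then $\mathbb EU(x)=(1-\varepsilon)K_k\mu_0(x)$ and $\mathbb EV(x)=\frac\varepsilon2\bigl(K_k\nu(x)+2^{-k}\bigr)$.

Given the sample, $U(x)$ is an average of $M_n$ independent variables in $[0,1]$, or equals its conditional mean if $M_n=\infty$. That conditional mean is an average of $n$ independent variables in $[0,1]$. Two applications of Hoeffding's inequality give

$$\mathbb P\bigl(|U(x)-\mathbb EU(x)|>n^{-\gamma/3}\bigr)\le4\exp(-n^{\gamma/3}/2),$$

and the same holds for $V$. For $k\le2\log_2n$, these functions are constant on each of $2^{dk}\le n^{2d}$ dyadic cubes. Hence, with probability tending to one, $U$ and $V$ are within $n^{-\gamma/3}$ of their means for all $x$ and all $k\le2\log_2n$. We work on this event, with $n$ large.

Choose $k_0$ so that, on $F$ and for all $k\ge k_0$,

$$\frac\varepsilon2K_k\nu\ge\Bigl(1+\frac2\varepsilon\Bigr)K_k\mu_0\qquad\text{and}\qquad K_k\mu_0\ge2^{-\gamma k/8}.$$

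If $k_0\le k\le2\log_2n$, then $K_k\mu_0\ge n^{-\gamma/4}$ on $F$. There we obtain $U\le2K_k\mu_0$ and $V\ge(2/\varepsilon)K_k\mu_0$, so $V/(U+V)\ge1-\varepsilon$. This proves (i), and shows that the squared error is at least $(1-\varepsilon)^3$ at these depths.

If $k<k_0$, then $U+V\le1$ shows that the estimate is at least $V\ge\varepsilon2^{-k_0-1}$ on $F$. The squared error is again bounded below.

If $k>2\log_2n$, the estimate vanishes outside the union of the boxes $R_s(X_i)$ with $|s|=k$ and $i\le n$. This union has Lebesgue measure at most $n(k+1)^d2^{-k}\le(k+1)^d2^{-k/2}\le1/2$. Since $m=1$ Lebesgue-almost everywhere, the squared error is at least $\varepsilon/4$. The three ranges together give (ii). ∎

It remains to prove the maximal inequality used in Theorem 5.1. The proof selects rectangles in the spirit of Córdoba and Fefferman (1975). Their selection rule measures overlaps. Ours only counts shapes, so it applies to every measure.

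**Lemma 1.** *Let $d=2$, let $\mu$ be any probability measure, and for $g\in L^2(\mu)$ put $g_k^*=\max_{|s|=k}\mathbb E_s|g|$. For all $\ell\in\mathbb N$ and $t>0$,*

$$\sum_{k<2^\ell}\mu(g_k^*>t)\le\frac{(\ell+1)2^{\ell+1}}t\int|g|\,d\mu,\qquad\sum_{k<2^\ell}\|g_k^*\|^2\le16(\ell+1)2^\ell\,\|g\|^2 .$$

Call $\Sigma\subset\mathbb N^2$ *sparse* if, for every $s\in\Sigma$ and every integer $v\ge1$, at most $v$ elements $s'\in\Sigma$ satisfy $s'\le s$ and $|s|-|s'|<v$. Subsets of sparse sets are sparse.

**Lemma 2.** *A sparse set contained in $A=2^\ell$ consecutive columns and $B$ consecutive rows has at most $(\ell+1)(A+B)$ elements.*

**Proof of Lemma 2.** We use induction on $\ell$, the case $\ell=0$ being clear. Split the columns into a left and a right half. If the right half contains no point of the set, the induction hypothesis applies directly.

Otherwise, let $s=(a,b)$ be a point of the set in the right half with $b$ maximal. Every point $s'$ in the left half with $s'_2\le b$ satisfies $s'\le s$ and $|s|-|s'|<A+B$. By sparsity, the set has at most $A+B$ such points. Its other points lie in the left half above row $b$, or in the right half at or below row $b$. These two regions have $A/2$ columns each and $B$ rows in total. By induction they contain at most $\ell(A+B)$ points together. ∎

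**Proof of Lemma 1.** Fix $x$, and call a shape $s$ with $|s|<2^\ell$ *bad* if $\mathbb E_s|g|(x)>t$. Go through the bad shapes by increasing level. Select $s$ if, for every $v\ge1$, fewer than $v$ previously selected shapes $s'$ satisfy $s'\le s$ and $|s|-|s'|<v$. Let $\Sigma(x)$ be the selected set. It has three properties.

First, it is sparse, so $\#\Sigma(x)\le D:=(\ell+1)2^{\ell+1}$ by Lemma 2.

Second, whether $s$ is selected depends only on which shapes $s'\le s$ are bad. Hence $E_s=\{x:s\in\Sigma(x)\}$ belongs to $\mathcal F_s$. Since $\mathbb E_s|g|>t$ on $E_s$, we get $t\,\mu(E_s)\le\int_{E_s}|g|\,d\mu$.

Third, at most $\#\Sigma(x)$ levels contain a bad shape. To see this, note that for each such level $k$ there is a $v\ge1$ such that the levels in $(k-v,k]$ contain at least $v$ selected shapes. If a bad shape of level $k$ was selected, take $v=1$. Otherwise, take a value of $v$ that caused one to be rejected. Now take the interval attached to the highest bad level, then the interval attached to the highest bad level not yet covered, and so on. These intervals are disjoint, they cover all bad levels, and their total length is at most $\#\Sigma(x)$.

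Combining the three properties,

$$\sum_{k<2^\ell}\mu(g_k^*>t)\le\int\#\Sigma\,d\mu=\sum_s\mu(E_s)\le\frac1t\int|g|\,\#\Sigma\,d\mu\le\frac Dt\int|g|\,d\mu .$$

For the second inequality, observe that $g_k^*\le t/2+(g\mathbf 1_{|g|>t/2})_k^*$. The first inequality then gives

$$\sum_{k<2^\ell}\|g_k^*\|^2=\int_0^\infty2t\sum_{k<2^\ell}\mu(g_k^*>t)\,dt\le4D\int_0^\infty\!\!\int_{|g|>t/2}|g|\,d\mu\,dt=8D\|g\|^2 .\qquad∎$$

## References

L. Arnould, C. Boyer and E. Scornet (2023). Is interpolation benign for random forest regression? *AISTATS*. arXiv:2202.03688.

G. Biau (2012). Analysis of a random forests model. *J. Mach. Learn. Res.* 13, 1063–1095.

G. Biau, L. Devroye and G. Lugosi (2008). Consistency of random forests and other averaging classifiers. *J. Mach. Learn. Res.* 9, 2015–2033.

L. Breiman (2000). Some infinity theory for predictor ensembles. Technical report, UC Berkeley.

L. Breiman (2001). Random forests. *Machine Learning* 45, 5–32.

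F. Cérou and A. Guyader (2006). Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10, 340–355.

M. V. Clemens-Sewall and E. O'Reilly (2026). Ensembles of random partition-based models under covariate shift. arXiv:2611.05195.

A. Córdoba and R. Fefferman (1975). A geometric proof of the strong maximal theorem. *Ann. of Math.* 102, 95–100.

L. Devroye and T. J. Wagner (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 231–239.

L. E. Dubins and J. Pitman (1980). A divergent, two-parameter, bounded martingale. *Proc. Amer. Math. Soc.* 78, 414–416.

R. Fefferman (1981). Strong differentiation with respect to measures. *Amer. J. Math.* 103, 33–40.

P. Geurts, D. Ernst and L. Wehenkel (2006). Extremely randomized trees. *Machine Learning* 63, 3–42.

I. Iakovidis and N. Arcozzi (2024). Improved convergence rates for some kernel random forest algorithms. *Mathematics in Engineering* 6.

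J. M. Klusowski (2021). Sharp analysis of a simple model for random forests. *AISTATS*. arXiv:1805.02587.

E. Scornet (2016a). Random forests and kernel methods. *IEEE Trans. Inform. Theory* 62, 1485–1500. arXiv:1502.03836.

E. Scornet (2016b). On the asymptotics of random forests. *J. Multivariate Anal.* 146, 72–83.

C. J. Stone (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–645.
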